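# Minimax rates for the multivariate distributions of spatial data, and a Bootstrap process that nearly attains them

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonparametric replication of spatial data at $k$ sites requires their joint distribution. We determine the minimax rate for estimating its value, for each fixed $k$, from one realization of a weakly dependent stationary process observed at $n$ random locations in $\mathbb R^d$. The unknown design density is assumed smooth and positive on some ball. The indicators of the process, with any nugget effect averaged out, are assumed $\alpha$-Hölder in $L^p$. At constant sampling intensity the rate is $n^{-\beta/(2\beta+d(k-1))}$, with $\beta=\alpha\min(k,p)$, and we also find it for varying intensity. Thus, when $p\ge k$, the exponent exceeds $\alpha/(2\alpha+d)$ however large $k$ is. In contrast, resampling observed $k$-tuples with probabilities determined by their locations cannot improve on $n^{-2/(4+d(k-1))}$ in the worst case. If dependence decays faster than every power, and the intensity is bounded below and grows at most polynomially, a single fitted stationary process attains all the optimal rates up to $n^\varepsilon$, uniformly in sites and thresholds. It yields a valid Bootstrap for nondegenerate multiple-point sums of indicator type. This process is defined through constraints, and no efficient algorithm for it is claimed.

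**Keywords** Distribution estimation · Minimax rate · Resampling method · Sparse grid · Spatial data

**Mathematics Subject Classification** 62G09 · 62M30 · 62C20

## 1 Introduction

The Bootstrap (Efron 1979) replaces an unknown law by an estimate from which new data can be drawn. For irregularly spaced observations, block methods (Lahiri and Zhu 2006) and dependent multipliers (Shao 2010) approximate the distributions of means and related estimators, but do not estimate the law of the process at prescribed sites. Resampling decorrelated residuals (Castillo-Páez et al. 2019) gives values at such sites and is designed to reproduce their second-order structure. On a lattice, consistent resampling of joint distributions is available under Markov assumptions (Levina and Bickel 2006).

García-Soidán et al. (2014) addressed the general problem by searching the sample for approximate translates of the $k$ selected sites. Their proposal is related to the kernel methods for covariances and joint densities of Masry (1988), Hall and Patil (1994) and Lu and Tjøstheim (2014). A configuration of $k$ sites has $d(k-1)$ degrees of freedom, so good translates are rare. At constant intensity, their bias and variance orders give the rate $n^{-2/(4+d(k-1))}$, which is $n^{-1/41}$ for the 40 sites in their application. They also note that their estimators fail Kolmogorov's symmetry condition, so these do not define a random process.

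This leaves two questions. Is the deterioration with $k$ inherent in scattered data? Can one fit an actual stationary process whose replicates are valid for statistics of the whole sample?

The aim of this work is to answer both, under the design, smoothness and dependence conditions of Sects. 2 and 3. Theorem 1 gives the minimax rate, with no logarithmic gap. Its exponent tends to zero with $k$ if only a fixed number of moments of the increments is controlled, and stays bounded away from zero if all of them are. Theorem 2 shows that no location-based choice of probabilities for the observed $k$-tuples achieves this gain. Theorem 3 provides the fitted process and proves its validity for a class of multiple-point statistics.

The gain arises because a joint distribution function is the expectation of a product. Differencing at several sites therefore multiplies small factors. For covariances of independent random curves, this mixed smoothness was exploited by Cai and Yuan (2010); see Chang and Hu (2026) for recent sharp results. The sparse-grid expansion that we use goes back to Smolyak (1963). The closest minimax theory for a single spatial realization that we know of concerns second-order characteristics of point processes (Mastrilli 2025). We know of none for distributions at an arbitrary number of sites.

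## 2 Multivariate distribution estimators

Let $\{Z(t):t\in\mathbb R^d\}$ be a strictly stationary real process, any trend being known and subtracted. For distinct sites $s=(s_1,\dots,s_k)$ and $x\in(-\infty,\infty]^k$, write
$$F_s(x)=P(Z(s_1)\le x_1,\dots,Z(s_k)\le x_k).$$
We observe $Z(t_1),\dots,Z(t_n)$ and their locations. Fix $k\ge2$, $\alpha>0$, $1\le p<\infty$ and $\gamma>d$, and put $\ell=\lceil\alpha\rceil-1$. A function is called $\alpha$-Hölder if its derivatives up to order $\ell$ are bounded and those of order $\ell$ are Hölder continuous with exponent $\alpha-\ell$. Our hypotheses are the following.

- (i) $t_i=\lambda u_i$, where $\lambda\ge1$ and the $u_i$ are i.i.d. and independent of the process. Their unknown density $g$ is bounded and has bounded support. On the ball $\{|u|\le3\}$, it is $\alpha$-Hölder and bounded away from zero.
- (ii) There is a measurable, strictly stationary field $H=(H_t)$ of random distribution functions such that, given $H$, the values of $Z$ at distinct sites are independent and $Z(t)$ has distribution $H_t$.
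- (iii) For every $x$, the map $t\mapsto H_t(x)$ is $\alpha$-Hölder with values in $L^p$, with norm at most $M$.
- (iv) For disjoint sets $s,s'$ of at most $k$ sites each, and all thresholds,
$$|F_{s,s'}(x,x')-F_s(x)F_{s'}(x')|\le M(1+\operatorname{dist}(s,s'))^{-\gamma}.$$

Any ball would do in (i), after a change of origin and scale. Every measurable stationary process satisfies (ii), with $H_t(x)=I_{\{Z(t)\le x\}}$, and other choices of $H$ accommodate nugget effects. Condition (iv) follows from polynomial strong mixing. Let $\mathcal P$ be the class of processes satisfying (ii)–(iv).

Write $V=\lambda^d$, $B=\{z:|z|\le\lambda\}$ and $\rho=n/V$, the sampling intensity. Define
$$n_m=V\rho^m,\qquad \beta_m=\alpha\min(m,p),\qquad a_m=\frac{\beta_m}{2\beta_m+d(m-1)},$$
$$r_k=\max\{V^{-1/2},\,n_2^{-a_2},\dots,n_k^{-a_k}\}.\tag{1}$$
We assume $n\ge k$ and $n_k\ge1$, which implies $n_m\ge1$ for $m\le k$.

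Like García-Soidán et al. (2014), we consider estimators
$$\sum_{i_1,\dots,i_k}w_{i_1,\dots,i_k}\,I_{\{Z(t_{i_1})\le x_1\}}\cdots I_{\{Z(t_{i_k})\le x_k\}},\qquad \sum_{i_1,\dots,i_k} w_{i_1,\dots,i_k}=1,\tag{2}$$
whose weights depend only on the locations. Our weights, however, take both signs.

Let $K$ be a Lipschitz kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell$. Put $K_j(u)=2^{dj}K(2^ju)$, $\psi_0=K$ and $\psi_j=K_j-K_{j-1}$ for $j\ge1$.

Each site is given its own resolution, through a vector $j\in\mathbb N_0^k$. For $A\subset\{1,\dots,k\}$, write $j_A=(j_l)_{l\in A}$ and let $|j_A|$ be the sum of its entries. If $A$ has $m\ge1$ elements, order these entries as $j_{(1)}\ge\dots\ge j_{(m)}$ and set
$$b_A(j)=\prod_{l=1}^m2^{-(\beta_l-\beta_{l-1})j_{(l)}},\qquad \sigma_A(j)^2=\frac1n\prod_{l=2}^m\frac{2^{dj_{(l)}}}{\rho}.$$
These quantities measure signal and noise, respectively. For $\eta\ge0$, we retain the finite set of resolutions
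$$J_\eta=\{j:\ 2^{-\eta|j_{A^c}|}\sigma_A(j)\le b_A(j)\ \text{ for every }A\ne\emptyset\}.$$

Take disjoint groups $I_1,\dots,I_k$ of $n'=\lfloor n/k\rfloor$ indices each. For $i_l\in I_l$, $l=1,\dots,k$, let
$$w_{i_1,\dots,i_k}\ \propto\ \sum_{j\in J_\eta}\int_B\prod_{l=1}^k\psi_{j_l}(t_{i_l}-s_l-z)\,dz,\tag{3}$$
the other weights being zero. We truncate (2) to $[0,1]$, and set it to zero if the normalizing sum vanishes. The result is denoted by $\hat F_s(x)$ when $\eta=\alpha/(2k)$, and by $\check F_s(x)$ when $\eta=0$.

**Theorem 1** *Assume (i).*

*(a) There is a constant $C$, depending only on $k,d,\alpha,p,\gamma,M,g,K$, such that for all distinct $s_1,\dots,s_k\in B$ and all $x$,*
$$\sup_{\mathcal P}\mathrm E\big[(\hat F_s(x)-F_s(x))^2\big]^{1/2}\le Cr_k.$$

*(b) For every set $s$ of $k$ distinct sites there are $M_0$ and $c>0$, independent of $n$ and $\lambda$, such that for $M\ge M_0$, every $x\in\mathbb R^k$ and every estimator $T$,*
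$$\sup_{\mathcal P}\mathrm E\big[(T-F_s(x))^2\big]^{1/2}\ge cr_k.$$

The next result shows what is lost by using nonnegative weights.

**Theorem 2** *Assume (i), and fix $k$ distinct sites $s$ and $x\in\mathbb R^k$. There are three processes, each in $\mathcal P$ for every $\alpha,p,\gamma$ when $M$ is large enough, with the following property. Every estimator (2) with nonnegative weights has, under one of them, root mean squared error at least*
$$c\,n_k^{-2/(4+d(k-1))}.$$
*The processes and $c>0$ do not depend on $n$, $\lambda$ or the weights.*

Both theorems are proved in Appendices 1 and 2.

**Remark 1** If $\rho\asymp1$, then $r_k\asymp n^{-a_k}$, because $a_m$ decreases with $m$. For $p\ge k$,
$$a_k=\frac{k\alpha}{2k\alpha+d(k-1)}>\frac{\alpha}{2\alpha+d}.$$
In that case nonnegative weights are suboptimal whenever $k\alpha>2$. For fixed $p$, on the other hand, $a_k\to0$ as $k\to\infty$. When $p=2$ and $\alpha\le1$, condition (iii) says that the indicator variograms, less their nuggets, are uniformly $O(|u|^{2\alpha})$. Variogram regularity alone therefore does not prevent the deterioration.

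**Remark 2** One has $n_m^{-a_m}=O(V^{-1/2})$ exactly when $\rho\ge cV^{d(m-1)/(2m\beta_m)}$ for some $c>0$. If $p\ge4$, this exponent is largest at $m=2$. The parametric rate is then attainable if and only if $\rho\ge cV^{d/(8\alpha)}$, whatever the value of $k$.

**Remark 3** Without a nugget effect, (iii) is restrictive for large $p$, but the upper bound has a direct substitute. Let $Z$ be measurable and satisfy (iv). Suppose that $\|Z(t+u)-Z(t)\|_q\le M|u|^{\alpha_0}$, with $q\ge1$ and $0<\alpha_0\le1$, and that all subvectors of $(Z(s_1),\dots,Z(s_k))$ have bounded densities. Then, under (i), the bound of Theorem 1(a) holds at $s$ with $p=k$ and $\alpha=\alpha_0q/(q+k)$. The constant now depends on the density bounds too. The proof ends Appendix 1.

## 3 Bootstrap approaches

We now fix the process and let $n\to\infty$, under two further conditions.

- (v) Condition (iv) holds for every $k$ and $\gamma$, with constants depending on them.
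- (vi) $c_0V\le n\le V^\kappa$, for some $c_0>0$ and $\kappa\ge1$.

We also allow $p=\infty$, meaning that (iii) holds for every finite exponent, with constants depending on it. In that case $\beta_m=m\alpha$.

Replicates are generated by a minimum distance scheme, which requires $\alpha$ and $p$ but none of the constants.

1. Compute $\check F$ for $2\le k\le n$.
2. For an integer $2\le L\le n$, call a strictly stationary process with distributions $G_s$ *admissible at level $L$* if
$$|G_s(x)-\check F_s(x)|\le n^{1/L}r_k\tag{4}$$
for all $2\le k\le L$, all distinct $s_1,\dots,s_k\in B$ and all $x$, and if
$$|G_{s,s'}(x,x')-G_s(x)G_{s'}(x')|\le n(1+\operatorname{dist}(s,s'))^{-L}\tag{5}$$
for all disjoint sets $s,s'$ of at most $L$ sites each and all thresholds.
3. Let $Z^*$ be any process admissible at the highest level at which one exists. If there is none, choose an arbitrary stationary process.
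4. Draw $Z^*$ at the desired locations.

By construction, the distributions $F^*_s$ of $Z^*$ satisfy both of Kolmogorov's conditions. We write $P^*$ and $\mathrm E^*$ for probability and expectation given the data.

A *$k$-point statistic* is a sum $T=\sum_{a=1}^Nf_a$, where
$$f_a=\int\prod_{t\in S_a}I_{\{Z(t)\le x_t\}}\,\mu_a(dx).$$
Here $S_a$ is a set of between one and $k$ sites, and $\mu_a$ is a signed measure on $(-\infty,\infty]^{S_a}$ of total variation at most one. The *overlap* $\Lambda$ is the largest number of indices $a$ for which $S_a$ meets a given unit cube. Up to normalization, this class contains indicator variograms, frequencies of multiple-point patterns and sample variograms of truncated data. Let $T^*$ be the same statistic computed from $Z^*$.

**Theorem 3** *Assume (i)–(iii), (v) and (vi). Fix integers $k\ge2$ and $q\ge1$, and numbers $\varepsilon,c_1,C_1>0$. With probability tending to one, the following statements hold for every choice of $Z^*$ in step 3.*

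*(a) For all sets $s$ of $k$ distinct sites in $\mathbb R^d$ and all $x$,*
$$|F^*_s(x)-F_s(x)|\le n^\varepsilon r_k.$$

*(b) For all $k$-point statistics with $N\le n^{C_1}$, the cumulants of order $q$ satisfy*
$$|\operatorname{cum}^*_q(T^*)-\operatorname{cum}_q(T)|\le n^\varepsilon r_{qk}\,N\Lambda^{q-1}.$$

*(c) For all such statistics that also satisfy $\Lambda\le Nn^{-c_1}$ and $\operatorname{Var}T\ge N\Lambda(\log n)^{-C_1}$,*
$$\sup_y\big|P^*(T^*-\mathrm E^*T^*\le y)-P(T-\mathrm ET\le y)\big|\le\varepsilon.$$

The proof is in Appendix 3. The law of $T$ is computed with its sites held fixed. Since the conclusions are simultaneous, those sites may be $t_1,\dots,t_n$ themselves. The Bootstrap then estimates the sampling distribution conditional on the design.

## 4 Application examples

### 4.1 Gaussian processes with a nugget effect

Let $Z$ be the sum of a stationary Gaussian process $Y$, with exponential or spherical covariance, and an independent Gaussian nugget of variance $\tau^2>0$. Then $H_t(x)=\Phi((x-Y(t))/\tau)$ is a Lipschitz function of $Y(t)$, so (iii) holds with $\alpha=1/2$ and $p=\infty$. Condition (v) follows from the Gaussian covariance inequality
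$$|\operatorname{Cov}(f(Y_s),f'(Y_{s'}))|\le\sum_{l,l'}\|\partial_lf\|_\infty\|\partial_{l'}f'\|_\infty\,|\operatorname{Cov}(Y(s_l),Y(s'_{l'}))|.$$
The same argument covers the non-Gaussian models in which $Y$ is replaced by a Lipschitz function of it.

### 4.2 Effect of the number of sites

Table 1 concerns classes containing the preceding examples. The values $k=15$ and $k=40$ are those used by García-Soidán et al. (2014).

**Table 1** Exponent $a$ of the worst-case error $n^{-a}$, for $d=2$, $\alpha=1/2$, $p\ge k$ and constant intensity

| | $k=15$ | $k=40$ | Limit in $k$ |
|---|---|---|---|
| Nonnegative weights, at best | $1/16$ | $1/41$ | $0$ |
| Weights (3), optimal | $15/86$ | $10/59$ | $1/6$ |

## 5 Conclusions

The scarcity of translates limits every method that copies observed $k$-tuples according to their locations. When enough moments of the increments are controlled, the data contain much more information, and signed weights extract it at the optimal rate. Under (v) and (vi), the resulting estimates can be reconciled in one stationary Bootstrap process.

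Our constants depend on $k$, which is fixed in each statement. Adaptation to unknown $\alpha$ and $p$, estimation of a trend, efficient computation of $Z^*$ and finite-sample performance have not been studied here.

## Appendix 1: Upper bound for $\hat F_s(x)$

In this appendix $\eta=\alpha/(2k)$. For a given $j$, define
$$X_l(z)=\frac V{n'}\sum_{i\in I_l}\psi_{j_l}(t_i-s_l-z)I_{\{Z(t_i)\le x_l\}}.$$
Given $H$, the pairs $(t_i,Z(t_i))$ are i.i.d., and
$$\bar X_l(z):=\mathrm E[X_l(z)\mid H]=\int\psi_{j_l}(u)\,g\Big(\frac{z+s_l+u}\lambda\Big)H_{z+s_l+u}(x_l)\,du.$$
Put $\zeta_l=X_l-\bar X_l$ and
$$U_{A,j}=\frac1V\int_B\prod_{l\in A}\zeta_l(z)\prod_{l\notin A}\bar X_l(z)\,dz,\qquad S(x)=\sum_{j\in J_\eta}\ \sum_{A\subset\{1,\dots,k\}}U_{A,j}.$$
Before truncation, the estimator is $S(x)/S(\infty)$, where $\infty$ stands for all thresholds being infinite. Let
$$\omega=V^{-1}\int_B\prod_lg((z+s_l)/\lambda)\,dz,$$
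which is bounded away from zero. Distinguishing whether or not $S(\infty)\ge\omega/2$, we get
$$|\hat F_s(x)-F_s(x)|\le\frac2\omega\big(|S(x)-\omega F_s(x)|+|S(\infty)-\omega|\big).\tag{6}$$
It thus suffices to prove that $\|S(x)-\omega F_s(x)\|_2\le Cr_k$ for all $x$, infinite thresholds included.

**Lemma 1** *For $z\in B$ and $A\neq\emptyset$,*
$$\mathrm E\prod_{l\in A}|\bar X_l(z)|\le Cb_A(j),\qquad \mathrm E\prod_{l\in A}\bar X_l(z)^2\le C2^{-2\eta|j_A|}.\tag{7}$$

*Proof* Clearly $|\bar X_l|\le C$. The map $t\mapsto g(t/\lambda)H_t(x_l)$ is $\alpha$-Hölder in $L^p$ on $\{|t|\le3\lambda\}$, with bounded norm. For $j_l\ge1$, the function $\psi_{j_l}$ annihilates polynomials of degree at most $\ell$. Taylor's formula therefore gives $\|\bar X_l(z)\|_p\le C2^{-\alpha j_l}$.

The numbers $\theta_l=(\beta_l-\beta_{l-1})/\alpha$ lie in $[0,1]$ and have sum at most $p$. Order the factors by decreasing resolution. By Hölder's inequality,
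$$\mathrm E\prod_l|\bar X_{(l)}|\le C\,\mathrm E\prod_l|\bar X_{(l)}|^{\theta_l}\le C\prod_l\|\bar X_{(l)}\|_p^{\theta_l}\le Cb_A(j).$$
The second bound follows from boundedness and $b_A(j)\le2^{-\alpha j_{(1)}}\le2^{-2\eta|j_A|}$. ∎

**Lemma 2** *There is $c>0$ such that, for $A\ne\emptyset$ and $0<y\le1$,*
$$\sum_{j_A}\min\{b_A(j),\,y\sigma_A(j)\}\le Cy^cr_k.$$

*Proof* First let $m=|A|\ge2$. Put $e_l=j_{(l)}-j_{(l+1)}$, with $j_{(m+1)}=0$, and $\delta_l=d(l-1)/2$. Each $e\in\mathbb N_0^m$ arises from at most $m!$ vectors $j_A$, and
$$b_A=2^{-\sum\beta_le_l},\qquad\sigma_A=n_m^{-1/2}\,2^{\sum\delta_le_l}.$$
Let $\theta=2a_m=\beta_m/(\beta_m+\delta_m)$. The sum of the minimum over $e_m$ splits into two geometric series, at the point where its arguments cross. It is at most
$$Cy^\theta n_m^{-a_m}\prod_{l<m}2^{-((1-\theta)\beta_l-\theta\delta_l)e_l}.$$
The ratio $\delta_l/\beta_l$ is strictly increasing in $l$, so $(1-\theta)\beta_l>\theta\delta_l$ for $l<m$. The remaining sums therefore converge.

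For $m=1$, the sum is $\sum_{j\ge0}\min(2^{-\alpha j},yn^{-1/2})\le C_\theta(yn^{-1/2})^\theta$, for any $\theta\in(0,1)$. Moreover,
$$n^{-1/2}=(Vn_2)^{-1/4}\le r_k^{1/2+1/(4a_2)}.$$
The last exponent exceeds one, and we take $\theta$ to be its reciprocal. ∎

Applying Lemma 2 with $y=2^{-\eta|j_{A^c}|}$ and summing over $j_{A^c}$ gives
$$\sum_{A\ne\emptyset}\ \sum_{j\in\mathbb N_0^k}\min\{b_A(j),\,2^{-\eta|j_{A^c}|}\sigma_A(j)\}\le Cr_k.\tag{8}$$

*Bias.* The groups are conditionally independent, so $\mathrm EU_{A,j}=0$ for $A\ne\emptyset$. By (7) and boundedness, $|\mathrm EU_{\emptyset,j}|\le Cb_A(j)$ for every $A\neq\emptyset$. In particular, $\sum_j\mathrm EU_{\emptyset,j}$ converges absolutely.

Its partial sum over $\{0,\dots,L\}^k$ telescopes, each $\psi_{j_l}$ being replaced by $K_L$. Let $L\to\infty$. Continuity of $H$ in $L^1$, (ii) and stationarity show that the full sum is $\omega F_s(x)$.

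If $j\notin J_\eta$, then $b_A(j)$ is the minimum in (8) for some $A$. Hence $|\mathrm ES(x)-\omega F_s(x)|\le Cr_k$.

*Terms with $A\ne\emptyset$.* We have the deterministic bound
$$|\operatorname{Cov}(X_l(z),X_l(z')\mid H)|\le\frac C\rho\int|\psi_{j_l}(u)\psi_{j_l}(u+z-z')|\,du+\frac Cn.$$
The right side is at most $C2^{dj_l}/\rho$, and its integral over $z'\in B$ is at most $C/\rho$. Expand $\mathrm E[U_{A,j}^2\mid H]$ as a double integral. Use the integral bound for one index of largest resolution in $A$, and the supremum bound for the other indices in $A$. Then take expectations and apply the Cauchy–Schwarz inequality and (7) to the factors in $A^c$. This gives
$$\|U_{A,j}\|_2\le C2^{-\eta|j_{A^c}|}\sigma_A(j).$$
By the definition of $J_\eta$ and (8), these norms add up to at most $Cr_k$.

*Terms with $A=\emptyset$.* Put $\delta(u)=\min_{l,l'}|u+s_l-s_{l'}|$. By (ii), the covariance of $\prod_l\bar X_l(z)$ and $\prod_l\bar X_l(z')$ is an integral of the differences in (iv), against a signed measure of bounded variation. The two sets of sites involved are at distance at least $\delta(z-z')-2$. Together with (7), this bounds the covariance in absolute value by
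$$C\min\{(1+\delta(z-z'))^{-\gamma},2^{-2\eta|j|}\}\le C(1+\delta(z-z'))^{-\gamma'}2^{-2\eta'|j|},$$
for some $\gamma'>d$ and $\eta'>0$. Thus $U_{\emptyset,j}$ has standard deviation at most $CV^{-1/2}2^{-\eta'|j|}$. Summing over $j$ completes the proof of Theorem 1(a). ∎

*Proof of Remark 3.* Take $H_t(x)=I_{\{Z(t)\le x\}}$. Condition (iii) was used only for the first bound in (7) and for continuity in $L^1$. We have
$$|\bar X_l(z)|\le C2^{-\alpha j_l}+C\int|\psi_{j_l}(u_l)|\,|H_{z+s_l+u_l}(x_l)-H_{z+s_l}(x_l)|\,du_l.\tag{9}$$
If the two indicators differ, then $|Z(z+s_l)-x_l|\le|Z(z+s_l+u_l)-Z(z+s_l)|$. Let $R\ge1$ and $A'\subset A$. Separate the event that the increment exceeds $R2^{-\alpha_0j_l}$ for some $l\in A'$. The probability that the indicators differ for every $l\in A'$ is then at most
$$CR^k2^{-\alpha_0|j_{A'}|}+CR^{-q}.$$
For $R=2^{\alpha_0|j_{A'}|/(q+k)}$, this is at most $C2^{-\alpha|j_{A'}|}$. Multiplying out (9) proves (7), and the case $|A'|=1$ gives continuity. ∎

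## Appendix 2: Lower bounds

### A family of processes

Given a field $W$ with $|W|\le1$, let $\xi(t)$ be conditionally independent signs with means $W(t)$. Set $Z(t)=\min_lx_l-1$ if $\xi(t)=1$, and $Z(t)=\max_lx_l+1$ otherwise. Then
$$F_s(x)=2^{-k}\sum_{A\subset\{1,\dots,k\}}\mathrm E\prod_{l\in A}W(s_l).\tag{10}$$

Choose $h_0\in(0,1]$ with $2h_0\sqrt d<\min_{l\ne l'}|s_l-s_{l'}|$. Choose a nonzero smooth function $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)^d$. Let $\Xi$ consist of the points of a unit Poisson process that have no other point within distance $2\operatorname{diam}(s)$. It is stationary, with some intensity $\nu>0$.

Fix $m\le k$, a probability $\pi\le1/2$, an amplitude $\vartheta\le1$, and $h$ with $h_0/h\in\mathbb N$. Each $y\in\Xi$ and $i\in\{0,\dots,h_0/h-1\}^d$ defines a *group* of $m$ cubes,
$$y+s_l+hi+(0,h)^d,\qquad l=1,\dots,m.$$
All these cubes are disjoint. Independently of the others, each group is activated with probability $\pi$ and receives signs $\epsilon_1,\dots,\epsilon_m$. On the $l$-th cube of an active group, put
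$$W(t)=\vartheta\epsilon_l\,\varphi((t-y-s_l-hi)/h),$$
and put $W=0$ elsewhere. Under $P_0$, the signs are independent and fair. Under $P_1$, we use the classical parity device: they are uniform subject to $\epsilon_1\cdots\epsilon_m=1$.

Both fields are stationary, with a range of dependence bounded in terms of $s$. Their derivatives of order $r$ have $L^p$ norm at most $C_r\pi^{1/p}\vartheta h^{-r}$. Interpolating between the orders $\ell$ and $\ell+1$ bounds their Hölder norm by $C\pi^{1/p}\vartheta h^{-\alpha}$. Hence the processes belong to $\mathcal P$, for $M\ge M_0$, as long as $\pi^{1/p}\vartheta h^{-\alpha}$ is bounded.

### Proof of Theorem 1(b)

We use the two-point bound (Tsybakov 2009, Theorem 2.2). If two laws have Kullback–Leibler divergence at most $C$, every test errs with probability at least $e^{-C}/4$ under one of them. It therefore suffices to find two laws with bounded divergence whose values of $F_s(x)$ differ by at least $cr_k$.

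Suppose first that $r_k=n_m^{-a_m}$, with $2\le m\le k$. Put $h_*=n_m^{-1/(2\beta_m+d(m-1))}\le1$. Since
$$V^{-1}\le r_k^2=h_*^{2\beta_m}=V^{-1}h_*^d(\rho h_*^d)^{-m},$$
we have $\rho h_*^d\le1$. Take $h=h_0/\lceil h_0/h_*\rceil$, which lies in $[h_0h_*/2,h_*]$. Take $(\pi,\vartheta)=(1/2,h^\alpha)$ if $m\le p$, and $(\pi,\vartheta)=(h^{\alpha p}/2,1)$ otherwise. In both cases the processes belong to $\mathcal P$, and $\pi\vartheta^m=h^{\beta_m}/2$.

*Separation.* Given $\Xi$ and the activations, each product in (10) is a nonnegative multiple of a monomial in the signs. Such a monomial has mean 0 or 1 under either law, and its mean under $P_1$ is at least its mean under $P_0$. For $A=\{1,\dots,m\}$, the means are 1 and 0, respectively, when $s_1,\dots,s_m$ fall in the corresponding cubes of an active group. By Campbell's formula, the two values of $F_s(x)$ differ by at least
$$2^{-k}\pi\vartheta^m\nu h_0^d\int\varphi^m\ \ge\ cr_k.$$

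*Divergence.* Revealing $\Xi$ can only increase the divergence. Given $\Xi$ and the locations, different groups yield independent observations, and observations outside all cubes are fair signs.

Consider one group, with $N_l$ locations in its $l$-th cube. Let $\varphi_i$ be the value of the rescaled bump at $t_i$, and write
$$\prod_{t_i\text{ in cube }l}(1+\epsilon\vartheta\varphi_i\xi(t_i))=\mathcal E_l+\epsilon\,\mathcal O_l,\qquad\epsilon=\pm1.$$
Relative to fair signs, the density under $P_0$ is $1-\pi+\pi\prod_l\mathcal E_l\ge1/2$. The density under $P_1$ differs from it by $\pi\prod_l\mathcal O_l$.

The term $\mathcal O_l$ is a sum over the subsets of odd size, and its summands are orthogonal under fair signs. Its second moment is thus at most $\vartheta^2N_l2^{N_l-1}$. The $\chi^2$ divergence of the group, which dominates its Kullback–Leibler divergence, is therefore at most
$$2\pi^2\vartheta^{2m}\prod_lN_l2^{N_l-1}.$$

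Let $q_l\le Ch^d/V$ be the probability that a location falls in cube $l$. Differentiating the multinomial generating function and using $\rho h^d\le1$, we obtain
$$\mathrm E\Big[\prod_lN_l2^{N_l-1}\,\Big|\,\Xi\Big]\le\exp\Big(n\sum_lq_l\Big)\prod_l(nq_l)\le C(\rho h^d)^m.$$
The expected number of groups meeting the support of the design is at most $CVh^{-d}$. So the total divergence is at most $Cn_mh^{2\beta_m+d(m-1)}\le C$.

*The case $r_k=V^{-1/2}$.* Take $m=1$, $h=h_0$, $\pi=1/2$ and $\vartheta=1$. Compare fair signs with independent signs of mean $V^{-1/2}/2$. Every term of (10) is again nondecreasing, and the term $A=\{1\}$ increases by at least $cV^{-1/2}$. On average $O(V)$ groups meet the support of the design, so the divergence is bounded even if all their signs are revealed. ∎

### Proof of Theorem 2

Use $P_0$ and $P_1$ with $m=k$, $h=h_0$, $\pi=1/2$ and $\vartheta=1$, together with the process given by $W\equiv0$. Let $\mathcal R>0$ bound the three root mean squared errors. Since $n_k\ge1$, we may assume that $\mathcal R$ is below any fixed constant.

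Put $\phi=\varphi(\cdot/h_0)$. For a $k$-tuple $t$ of sites, define
$$\Psi(t)=\sum_\tau\int\prod_l\phi(t_{\tau(l)}-s_l-y)\,dy,\qquad \Delta(t)=\min_\tau\max_l|t_{\tau(l)}-t_{\tau(1)}-s_l+s_1|,$$
where $\tau$ runs over permutations.

A monomial of degree at most $k$ has different means under $P_0$ and $P_1$ only if it is the product of the $k$ signs of one group. Hence the probabilities of $\{\xi(t_1)=\dots=\xi(t_k)=1\}$ under these laws differ by exactly $2^{-k}\pi\nu\Psi(t)$. This also holds when sites are repeated, both sides being zero. Write $t_I$ for the locations of an index tuple $I$. Subtracting the two biases gives
$$\Big|\mathrm E\sum_Iw_I(\Psi(s)-\Psi(t_I))\Big|\le C\mathcal R.\tag{11}$$

At most one permutation contributes to $\Psi(t)$. Indeed, suppose that two do, with shifts $y$ and $y'$. Comparing centroids gives $|y-y'|\le h_0\sqrt d$. The two sites of $s$ matched to any given point of $t$ are then within $2h_0\sqrt d$ of each other, so they coincide.

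If $\tau$ contributes, put $u_l=t_{\tau(l)}-s_l$. For nonnegative $v_1,\dots,v_k$, the arithmetic mean exceeds the geometric mean by at least $(\sqrt{v_1}-\sqrt{v_l})^2/k$. To see this, replace $v_1$ and $v_l$ by $\sqrt{v_1v_l}$. Since $\Psi(s)=\int\phi^k$, it follows that
$$\Psi(s)-\Psi(t)\ge\frac1k\max_l\int\big(\phi^{k/2}(u_l-y)-\phi^{k/2}(u_1-y)\big)^2dy\ge c\min(\Delta(t)^2,1).$$
The last step follows from Plancherel's identity for small shifts, and from continuity and compact support for the others. The final bound is trivial if no permutation contributes.

By (11) and Markov's inequality, the set $\mathcal G=\{I:\Delta(t_I)\le C'\sqrt{\mathcal R}\}$ has expected weight at least $1/2$, for a suitable $C'$. For small $\mathcal R$, its tuples have distinct indices. Boundedness of $g$ then gives $\mathrm E|\mathcal G|\le Cn_k\mathcal R^{d(k-1)/2}$.

Under $W\equiv0$, expand (2) in the orthonormal products of the $\xi(t_i)$. The products of degree $k$ show that $\mathcal R^2\ge4^{-k}\,\mathrm E\sum_{\mathcal G}w_I^2$. By the Cauchy–Schwarz inequality,
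$$\frac14\le\mathrm E|\mathcal G|\cdot\mathrm E\sum_{\mathcal G}w_I^2\le Cn_k\mathcal R^{2+d(k-1)/2},$$
which is the assertion. ∎

## Appendix 3: Validity of the Bootstrap process

**Lemma 3** *Under the hypotheses of Theorem 3, for each $k\ge2$ and $\varepsilon>0$, with probability tending to one, $|\check F_s(x)-F_s(x)|\le n^\varepsilon r_k$ for all distinct $s_1,\dots,s_k\in B$ and all $x$.*

*Proof* We use the notation of Appendix 1 with $J_0$ in place of $J_\eta$. If $p=\infty$, we replace it by $k$.

For $j\in J_0$, the singletons $A$ give $2^{\alpha j_l}\le\sqrt n$, so $|J_0|=O(\log^kn)$. Also $\sigma_A\le b_A\le1$, and hence $\sigma_A\le Cr_k$ by Lemma 2. For $j\notin J_0$, Lemmas 1 and 2 give $|\mathrm EU_{\emptyset,j}|\le C\min(r_k,2^{-\alpha|j|/k})$. The bias of $S(x)$ is therefore $O(r_k\log^kn)$. By (6), it remains to bound each centered $U_{A,j}$, $j\in J_0$, uniformly.

The functions $X_l$ and $\bar X_l$ are bounded and Lipschitz in $(z,s_l)$, with deterministic constants polynomial in $n$. Thus $s$, and $z$ in supremum bounds, can be restricted to grids of polynomial size. Write $a\lesssim b$ if $a\le(\log n)^Cb$ outside an event whose probability is smaller than every negative power of $n$, uniformly in $s$ and $j$. Such bounds survive polynomially many unions.

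*Step 1: a conditional inequality.* Condition on $H$ and on all groups except $I_l$, and let $f$ be a bounded function determined by them. Write $Pf$ for its mean under the design density. Then
$$\sup_x\Big|\frac1{n'}\sum_{i\in I_l}f(t_i)I_{\{Z(t_i)\le x\}}-P\big(fH_\cdot(x)\big)\Big|\lesssim\Big(\frac{Pf^2}n\Big)^{1/2}+\frac{\|f\|_\infty}n.\tag{12}$$
For $f\ge0$, bracket the half-lines by $O(n)$ open or closed ones, with gaps of $f$-weighted probability at most $\|f\|_\infty/n$. Then apply Bernstein's inequality to each, with error probability $2\exp(-\log^2n)$. A general $f$ is split into its positive and negative parts.

*Step 2: terms with $A\ne\emptyset$.* Put $v_l=2^{dj_l}/\rho$, and let $v_E=\prod_{l\in E}v_l$. Norms of functions of $z$ refer to the measure $V^{-1}dz$ on $B$.

If $v_l\le1$, then (12) gives $\sup_{x_l}\|\zeta_l\|_\infty\lesssim v_l^{1/2}$. If $v_l>1$, we use instead $|\zeta_l|\le CY_l$, where
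$$Y_l(z)=1+\frac V{n'}\sum_{i\in I_l}|\psi_{j_l}(t_i-s_l-z)|.$$
In that case (12) gives $\|Y_l\|_\infty\lesssim v_l$.

Choose $l_*\in A$ of largest resolution. Split $A\setminus\{l_*\}$ into $E=\{l:v_l>1\}$ and the remainder $E'$. Then
$$v_E=n\sigma_{E\cup\{l_*\}}^2\le n,\qquad \sigma_A^2=v_Ev_{E'}/n.$$

We claim that $\|\prod_{l\in E}Y_l\|_1\lesssim1$, and add the factors one at a time. Suppose that a partial product $G$ satisfies $\|G\|_1\lesssim1$. It also satisfies $\|G\|_\infty\lesssim v_E\le n$. For a new index $l$,
$$\|GY_l\|_1=\|G\|_1+\frac1{n'}\sum_{i\in I_l}f(t_i),\qquad f(t)=\int_B|\psi_{j_l}(t-s_l-z)|G(z)\,dz.$$
Here $Pf\lesssim1$ and $\|f\|_\infty\lesssim n$, so $Pf^2\lesssim n$. Inequality (12) proves the claim.

Now take $G=\prod_{l\in A\setminus\{l_*\}}\zeta_l\prod_{l\notin A}\bar X_l$. Uniformly in the thresholds,
$$\|G\|_\infty\lesssim v_Ev_{E'}^{1/2},\qquad\|G\|_2^2\lesssim v_Ev_{E'}.$$
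The variable $U_{A,j}$ is the centered sum in (12), for the group $l_*$ and
$$f(t)=\int_B\psi_{j_{l_*}}(t-s_{l_*}-z)G(z)\,dz.$$
Young's inequality gives $Pf^2\le C\|G\|_2^2$ and $\|f\|_\infty\le C\|G\|_\infty$. Consequently,
$$\sup_{x_{l_*}}|U_{A,j}|\lesssim\sigma_A\big(1+(v_E/n)^{1/2}\big)\le Cr_k.\tag{13}$$

It remains to let the other thresholds vary. Each $X_l$ takes at most $n+1$ forms as $x_l$ varies. Each $\bar X_l$ is Lipschitz in supremum norm, with a polynomial constant, as a function of $P(Z(t_1)\le x_l\mid H)\in[0,1]$. Hence, for any $C$, the family of functions $G$ has an $n^{-C}$-net of polynomial size, chosen from the family without using the group $l_*$. Apply (13) to this net. As $\zeta_{l_*}$ is polynomially bounded, we conclude that $\sup_{s,x}|U_{A,j}|\lesssim r_k$.

*Step 3: terms with $A=\emptyset$.* Split each $\psi_{j_l}$ into its positive and negative parts. Then $U_{\emptyset,j}$ is a signed sum of $2^k$ terms $U=V^{-1}\int_BG(z)\,dz$, each with bounded $G$ and nondecreasing in every threshold. Moving one threshold changes $\mathrm EU$ by at most a constant times the marginal probability of the interval crossed. Up to an error $O(1/n)$, it thus suffices to consider $O(n)$ open or closed half-lines per coordinate. Condition (v) extends to open half-lines by taking limits.

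We may assume $\varepsilon\le1/\kappa$. Put $R^d=n^\varepsilon\le V$, and expand $\mathrm E(U-\mathrm EU)^{2q}$ as an integral over $z_1,\dots,z_{2q}$. Join $z_a$ and $z_b$ when $\delta(z_a-z_b)\le R$.

If some point is isolated, the integrand is a bounded combination of covariances across a gap of at least $R-2$. By (v), it is $O(R^{-\gamma})$ for every $\gamma$. Otherwise the graph has at most $q$ components, and these configurations have volume at most $C(VR^d)^q$. Choosing $\gamma$ large gives
$$\mathrm E(U-\mathrm EU)^{2q}\le C(n^\varepsilon/V)^q,\qquad P(|U-\mathrm EU|>n^\varepsilon V^{-1/2})\le Cn^{-\varepsilon q}.$$
For large $q$, this permits the union over all grids. Since $\varepsilon$ is arbitrary, the logarithmic factors can be absorbed. ∎

*Proof of Theorem 3.* Fix a large $L$. By Lemma 3 and (v), the true process is admissible at level $L$ with probability tending to one. We work on this event. Admissibility at one level implies admissibility at all lower ones, so $Z^*$ is also admissible at level $L$.

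(a) By (4), $|F^*_s-F_s|\le2n^{1/L}r_k$ for sets of at most $k$ sites in $B$. Smaller sets are completed by sites with infinite thresholds.

For $k$ arbitrary sites, join those within distance $\lambda/k$. Each cluster can be translated into $B$. By (5), both laws factor over the clusters up to an error $kn(\lambda/k)^{-L}$. Hence
$$|F_s^*(x)-F_s(x)|\le2kn^{1/L}r_k+2kn(\lambda/k)^{-L}.$$
Since $\lambda\ge n^{1/(\kappa d)}$ and $r_k\ge cn^{-1/2}$, this proves (a) for large $L$.

(b) Expand the cumulant into joint cumulants of $f_{a_1},\dots,f_{a_q}$. Each is a polynomial in mixed moments. Each mixed moment is an integral of a distribution function at no more than $qk$ sites, against a signed measure of total variation at most one. By (a), applied with $qk$ and $\varepsilon/3$, corresponding joint cumulants under the two laws differ by at most $Cn^{\varepsilon/3}r_{qk}$.

Put $R^{dq}=n^{\varepsilon/3}$, and join two terms when their sets of sites are within distance $R$. There are at most $CN(\Lambda R^d)^{q-1}$ connected $q$-tuples.

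For a disconnected tuple, (5) shows that all mixed moments factor across a fixed bipartition, up to $nR^{-L}$. The joint cumulant of exactly factorized moments is zero. The disconnected tuples thus contribute at most $CN^qnR^{-L}$ under either law, and this is below $n^{-1}$ for large $L$. Part (b) follows. The same count shows that, under either law,
$$|\operatorname{cum}_q|\le n^\varepsilon N\Lambda^{q-1}.\tag{14}$$

(c) Divide both centered statistics by $(\operatorname{Var}T)^{1/2}$. By (vi), $r_{2k}$ is bounded by a negative power of $n$. Part (b), with a small enough exponent, then shows that the Bootstrap variance tends to one. By (14), for any $\varepsilon'>0$, the cumulants of each order $q\ge3$ are bounded under both laws by
$$n^{\varepsilon'}(\log n)^{qC_1/2}(\Lambda/N)^{q/2-1}.$$
This tends to zero if $\varepsilon'<c_1/2$, uniformly over the statistics considered.

By the method of moments and Pólya's theorem, a centered law is within $\varepsilon/2$ of the standard normal in Kolmogorov distance once a sufficiently large finite number of its cumulants are sufficiently close to the normal ones. Taking $L$ large enough for those orders proves (c). ∎
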